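\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Hr}{H^{\mathrm{rest}}}
\newcommand{\Hg}{H^{\mathrm{guard}}}
\newcommand{\Ht}{H^{\mathrm{tie}}}

\title{\bf A sharp threshold for the worst-case sensitivity of Ising Gibbs samplers to update errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
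\maketitle

\begin{abstract}
How accurately must a Gibbs sampler evaluate its conditional probabilities for its stationary distribution to be nearly correct? We study the worst case over Ising models on $n$ vertices with maximum degree $\Delta\ge3$, whose couplings and fields have either sign and absolute value at most $\beta$. When $(\Delta-1)\tanh\beta<1$, a recent bound of Lin, Smith and Zhao, combined with known entropy inequalities, shows that the tolerable error has order $n^{-1/2}$. We prove that when $(\Delta-1)\tanh\beta>1$ it is $\exp(-n^{1-o(1)})$. Throughout this regime there are models in which unbiased noise of variance $\exp(-n/\log^Cn)$, added to the local field of a \emph{single vertex}, moves the stationary distribution by a constant in total variation. In contrast, errors that keep the conditionals compatible with a joint distribution are never amplified by more than $O(n)$. The proof builds a thermally stable binary counter from probabilistically checkable proofs, shows that one noisy spin drives it, and removes the remaining strong couplings by analytic continuation.
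\end{abstract}

\section{Introduction}

An implementation of a Gibbs sampler rarely uses the exact conditional distributions of its target. They may be rounded, estimated from a subsample, or fitted one variable at a time. The implemented chain then has a stationary distribution $\widetilde\mu$ that differs from the target $\mu$. To tune the algorithm, one needs to know how small the error $\varepsilon$ in each conditional probability must be.

Lin, Smith and Zhao \cite{LSZ} give two general answers for $n$ weakly dependent variables. The first concerns perturbations of the stationary measure, so that the approximate conditionals are \emph{compatible} with a joint distribution. The second allows arbitrary perturbations of the updates. Under entropy factorization both lead to the square-root condition $\varepsilon=o(n^{-1/2})$. In their image-restoration example, an augmented-state sampler and a naive noisy sampler accordingly receive the same guarantee.

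It is natural to ask how much of this survives without weak dependence. For compatible errors, little is lost. If the interactions are bounded, then $\varepsilon=o(n^{-1})$ suffices however slowly the chain mixes. For incompatible errors, the general bounds involve a mixing time, which can be exponential in $n$. One might suspect that this factor comes from the proofs. The sampler is local, every transition probability is nearly correct, and any two configurations are at most $n$ steps apart.

We show that nearly exponential amplification does occur, and that it begins exactly at the tree-uniqueness threshold. Let $\varepsilon_*(n)$ be the largest error that guarantees $\dTV(\widetilde\mu,\mu)\le1/2$ for all $n$-vertex Ising models of maximum degree $\Delta$ with couplings and fields in $[-\beta,\beta]$. For every $\Delta\ge3$,
\[
\varepsilon_*(n)=
\begin{cases}
\Theta(n^{-1/2}), & (\Delta-1)\tanh\beta<1,\\
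\exp(-n^{1-o(1)}), & (\Delta-1)\tanh\beta>1.
\end{cases}
\]
The first line follows from \cite{LSZ} and known results. Our contribution is the second. The harmful errors are ordinary ones, and they occur at a bounded number of vertices. They can come from the naive noisy update of \cite{LSZ}, or from the two endpoints of an edge using slightly different values of their common coupling. The models are specially constructed and use couplings of both signs. We make no claim about ferromagnets, lattices, or the critical case.

To see the mechanism, consider simple random walk on a path of length $W$. A bias of order $1/W$ in each step changes its stationary distribution by a constant. We hide such a path, with $W$ nearly exponential in $n$, in the state space of an Ising model. The model acts as a binary counter whose lowest digits are geared to a small ring of spins. A noisy update on the ring exerts a torque of order $\varepsilon$, and the counter accumulates it over order $W$ revolutions.

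There are three obstacles. First, interactions are bounded, so thermal defects keep appearing, and they must not create shortcuts during the $W^2$ sweeps that the walk needs. We protect the higher digits with increasingly long codes and certify each increment by a locally testable proof. Second, the couplings may be barely above the uniqueness threshold. We simulate the counter with phase gadgets, after making their accuracy exponentially good. Third, a weakly coupled noisy spin slips constantly, so its average torque is hard to compute. We compute it when the ring is almost rigid. We then use analyticity in the ring coupling, uniformly in $n$, to show that the torque cannot be negligible at all weak couplings.

\subsection{Related Work}

General perturbation bounds in terms of mixing rates appear in \cite{Mitrophanov,Alquier,RS}. O'Cinneide \cite{OC} bounds the amplification of entrywise relative errors by a multiple of the number of states. Roberts, Rosenthal and Schwartz \cite{RRS} show that roundoff can destroy ergodicity on unbounded state spaces. Samplers built from incompatible conditionals, and the question of their sensitivity, are discussed in \cite{Heckerman}. Crawford and De Roeck \cite{CDR} prove stability of ferromagnetic Glauber dynamics under small irreversible perturbations in the uniqueness regime.

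The closest earlier example that we know is the ``nested hysteresis'' of Owen and Horowitz \cite{OH}. It is a kinetic scheme whose sensitivity is exponential in the number of binding sites. It operates far from equilibrium and uses widely separated rates, with transitions that depend on many sites. Our chain is a uniform-scan Gibbs sampler with bounded pair interactions and bounded degree. The picture of a reversible computer moved by a small force is due to Bennett \cite{Bennett}.

The threshold is the one at which approximate counting becomes hard \cite{Weitz,Sly,GSV}, and we use the gadgets developed there, in the form given in \cite{Cai}. Slow mixing and computational hardness do not by themselves imply sensitivity, as the case of compatible errors shows. Making a path of configurations robust by codes and proofs of proximity is an idea of Hirahara and Ohsaka \cite{HO} and of Karthik and Manurangsi \cite{KM}. Section~\ref{sec:energy} adapts it to a hierarchy of scales at positive temperature.

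\subsection{Structure of Paper}

Section~\ref{sec:prelim} contains notation and two tools, which are derived from published results in the appendices. Section~\ref{sec:main} states the main results and reduces them to the existence of a model with a large linear response. Section~\ref{sec:example} constructs that model and discusses the consequences for approximate MCMC.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic probability notation}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta$ and $\beta$. Their values may change from line to line. With $\dH^2(\nu,\mu)=\sum_\sigma(\sqrt{\nu(\sigma)}-\sqrt{\mu(\sigma)})^2$, we have $\frac12\dH^2\le\dTV\le\dH\le\sqrt{\dKL}$. Since $1-\frac12\dH^2$ is multiplicative over products,
\begin{equation}\label{eq:tensor}
\dTV(\nu^{\otimes k},\mu^{\otimes k})\ge1-\exp\bigl(-k\,\dTV^2(\nu,\mu)/2\bigr).
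\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and we identify the bits $0,1$ with the spins $-1,+1$.

\subsection{Notation for Ising Models}

An Ising measure on a graph $(V,E)$ with $|V|=n$ has the form
\[
\mu(\sigma)\propto\exp\Bigl(\sum_{\{u,v\}\in E}J_{uv}\sigma(u)\sigma(v)+\sum_{v\in V}h_v\sigma(v)\Bigr),\qquad\sigma\in\{-1,+1\}^V.
\]
Let $\cI(\Delta,\beta)$ be the class of such measures with maximum degree at most $\Delta$ and $|J_{uv}|,|h_v|\le\beta$. Put
\[
A_v(\sigma)=h_v+\sum_{u:\{u,v\}\in E}J_{uv}\sigma(u),\qquad\psi(a)=\frac{1+\tanh a}2,\qquad p_v=\psi(A_v).
\]
The Gibbs kernel $K$ picks a uniform vertex $v$ and sets its spin to $+1$ with probability $p_v$. In $\cI(\Delta,\beta)$ we have $c\le p_v\le1-c$. We write $L=n(K-I)$.

A \emph{flip at $v$} is a pair $e=\{\sigma^-,\sigma^+\}$ of configurations that agree off $v$, with $\sigma^\pm(v)=\pm1$. Define
\[
c_e=\bigl(\mu(\sigma^-)^{-1}+\mu(\sigma^+)^{-1}\bigr)^{-1},\qquad\nabla_ef=f(\sigma^+)-f(\sigma^-).
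\]
Then $c_e=\mu(e)p_v(1-p_v)$, and $c_e$ is at most the mass of either endpoint. The Dirichlet form is
\[
\cE(f,g)=-\mu(fLg)=\sum_ec_e\nabla_ef\,\nabla_eg,\qquad\cE(f)=\cE(f,f).
\]

\subsection{Perturbed Gibbs samplers}

A \emph{perturbed sampler} replaces each $p_v$ by a function $\widetilde p_v$ of the other spins, with values in $(0,1)$. It has a unique stationary distribution $\widetilde\mu$. Its errors are $\varepsilon_v=\|\widetilde p_v-p_v\|_\infty$. It is \emph{compatible} if the $\widetilde p_v$ are the conditional probabilities of some measure, which must then be $\widetilde\mu$.

The \emph{tolerance} $\varepsilon_*(n)$ is the supremum of those $\varepsilon$ with the following property: for every $n$-vertex model in $\cI(\Delta,\beta)$, every perturbed sampler with $\max_v\varepsilon_v\le\varepsilon$ satisfies $\dTV(\widetilde\mu,\mu)\le1/2$.

\subsection{Gadgets and local tests}

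\begin{lemma}\label{lem:gadget}
Suppose that $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is $m_0>0$ such that for every $k\ge2$ there is a zero-field model $P\in\cI(\Delta,\beta)$ on at most $Ck^C$ vertices with the following features. It has $k$ \emph{terminals} of degree at most $\Delta-1$, a \emph{phase} $Y(\sigma)\in\{-1,+1\}$, and numbers $m_1,\dots,m_k\in[m_0,1)$ such that, for all $y$ and $\tau$,
\begin{equation}\label{eq:gadget}
\Bigl|\log P(Y=y,\ \text{terminal spins}=\tau)-\log\Bigl(\frac12\prod_{i=1}^k\frac{1+m_iy\tau_i}2\Bigr)\Bigr|\le e^{-k}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:test}
There is an absolute constant $C_0\ge1$ with the following property. Let $\cP\ne\emptyset$ be the set of words accepted by a Boolean circuit of size $S\ge3$, counting inputs. There is a list of constraints on the input word $w$ and on an auxiliary \emph{proof string} such that:
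\begin{enumerate}
\item There are at most $C_0S(\log S)^{C_0}$ constraints and proof bits. Each constraint involves at most $C_0$ bits, and each bit occurs in at most $C_0$ constraints.
\item For each $w\in\cP$, some proof string satisfies all the constraints.
\item If $w$ and some proof string violate $k$ constraints, then $w$ is within Hamming distance $C_0k$ of $\cP$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:gadget} and~\ref{app:test}.

\section{Main Results}\label{sec:main}

\subsection{Statements}

\begin{theorem}\label{thm:main}
Suppose that $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Let $\xi$ be a random variable with mean zero and variance one, and choose either of the update rules
\begin{align}
\widetilde p_o&=\E\,\psi\bigl(A_o+\sqrt\varepsilon\,\xi\bigr),\label{eq:noise}\\
\widetilde p_o&=\psi\bigl(A_o+\varepsilon\,\sigma(o')\bigr).\label{eq:asym}
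\end{align}
For every sufficiently small $\varepsilon>0$, there is a model $\mu\in\cI(\Delta,\beta)$ with at most
\[
C\log(1/\varepsilon)\bigl(\log\log(1/\varepsilon)\bigr)^C
\]
vertices, and an edge $\{o,o'\}$ of its graph, for which the following holds. The sampler that uses the chosen rule at $o$, and exact updates at all other vertices, satisfies
\[
\dTV(\widetilde\mu,\mu)\ge c.
\]
\end{theorem}

Both rules have $\varepsilon_o\le\varepsilon$. The model depends on $\varepsilon$ and on the rule. The constant $c$ comes from a compactness argument and is not explicit.

For comparison, we record the available upper bounds. They are elementary or follow directly from earlier work.

\begin{proposition}\label{prop:upper}
Consider a perturbed sampler for $\mu\in\cI(\Delta,\beta)$.
\begin{enumerate}
\item If it is compatible, then $\dTV(\widetilde\mu,\mu)\le C\sum_v\varepsilon_v$.
\item In all cases, $\dTV(\widetilde\mu,\mu)\le e^{Cn}\max_v\varepsilon_v$.
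\item If $(\Delta-1)\tanh\beta<1$, then $\dKL(\widetilde\mu,\mu)\le C\sum_v\varepsilon_v^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim we may assume that $\sum_v\varepsilon_v$ is small. A flip at $v$ changes $\log(\widetilde\mu/\mu)$ by at most $C\varepsilon_v$, so this function has oscillation at most $C\sum_v\varepsilon_v$.

For the second, every entry of $K^n$ is at least $c^nn!/n^n$. Hence $K^n$ contracts total variation by a factor $1-e^{-Cn}$, while $\dTV(\widetilde\mu K^n,\widetilde\mu)\le n\max_v\varepsilon_v$.

For the third, fix any set of spins. The self-avoiding walk tree \cite{Weitz,CLV20} bounds the total influence of a vertex on the others by $\sum_{k\ge1}\Delta(\Delta-1)^{k-1}\tanh^k\beta<\infty$. A bound of this kind under all pinnings, together with bounded degree and bounded marginals, gives approximate tensorization of entropy with a constant independent of $n$ \cite{CLV21,Blanca}. Theorem~3.2 of \cite{LSZ} then bounds $\dKL(\widetilde\mu,\mu)$ by $C$ times the sum over $v$ of the largest KL divergence between the two updates at $v$. Each term is at most $C\varepsilon_v^2$.
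\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\Delta\ge3$ and let $n$ be sufficiently large. Then
\begin{align*}
cn^{-1/2}\le\varepsilon_*(n)&\le Cn^{-1/2}&&\text{if }(\Delta-1)\tanh\beta<1,\\
e^{-Cn}\le\varepsilon_*(n)&\le e^{-n/(\log n)^C}&&\text{if }(\Delta-1)\tanh\beta>1.
\end{align*}
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:upper}. Independent uniform spins with $\widetilde p_v=\frac12+Cn^{-1/2}$ give the first upper bound. For the second, take $k$ disjoint copies of the model in Theorem~\ref{thm:main} and add isolated vertices. The perturbed stationary distribution is a product over the components. By \eqref{eq:tensor}, its distance from the target is at least $1-e^{-ck}$, which exceeds $1/2$ for a fixed $k$.
\end{proof}

\subsection{Perturbing the Updates}

We prove Theorem~\ref{thm:main} through a linear response at a finite time scale. Fix an Ising measure $\mu$ and a vertex $o$. Let $b$ be a function of the spins other than $o$, with $|b|\le1$. Write $b_e$ for its value on a flip $e$ at $o$, and put $b_e=0$ for all other flips. Given $\lambda>0$ and a function $g$ with $|g|\le1$, define
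\begin{equation}\label{eq:T}
\phi=\lambda(\lambda-L)^{-1}g,\qquad T=\lambda^{-1/2}\sum_ec_eb_e\nabla_e\phi.
\end{equation}
Since $\lambda\|\phi\|^2+\cE(\phi)=\lambda\mu(g\phi)$, we have $\cE(\phi)\le\lambda$.

The first lemma shows that a lower bound on $|T|$ forces a change in the stationary distribution. It needs no bound on the mixing time.

\begin{lemma}\label{lem:response}
Suppose that $|T|\ge\kappa$, where $0<\kappa\le1$. Consider a sampler that is exact away from $o$ and has
\[
\widetilde p_o=p_o+\delta\,p_o(1-p_o)\,\widetilde b,\qquad\|\widetilde b-b\|_\infty\le\kappa/4.
\]
If $t=|\delta|/\sqrt\lambda\le\kappa/4$, then $\dTV(\widetilde\mu,\mu)\ge\kappa t/8$.
\end{lemma}

\begin{proof}
The perturbed generator is $L+L'$, where $L'u=\delta p_o(1-p_o)\widetilde b\,\nabla_eu$ and $e$ is the flip at $o$ containing the current state. Thus $\|L'u\|^2\le\delta^2\cE(u)$.

Apply the Markov kernel $\lambda(\lambda-L-L')^{-1}$ to $\mu$, and call the resulting measure $\nu=f\mu$. For every function $u$,
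\begin{equation}\label{eq:weak}
\lambda\mu\bigl((f-1)u\bigr)+\cE(f,u)=\mu(fL'u).
\end{equation}
Taking $u=f$ gives
\[
\lambda\|f-1\|^2+\cE(f)\le|\delta|\,\|f\|\sqrt{\cE(f)}\le\cE(f)+\frac{\delta^2}4\bigl(1+\|f-1\|^2\bigr),
\]
and so $\|f-1\|\le t$. Taking $u=\phi$ in \eqref{eq:weak} gives
\[
\lambda\bigl(\nu(g)-\mu(g)\bigr)=\delta\sum_{e\text{ at }o}c_e\widetilde b_e\nabla_e\phi+\mu\bigl((f-1)L'\phi\bigr).
\]
We have $\sum_{e\text{ at }o}c_e\le1$ and $\cE(\phi)\le\lambda$. By Cauchy--Schwarz, the first term has modulus at least $\frac34\kappa t\lambda$, and the second has modulus at most $t^2\lambda$. Therefore $\dTV(\nu,\mu)\ge\kappa t/4$.

The kernel defining $\nu$ preserves $\widetilde\mu$, so $\dTV(\nu,\widetilde\mu)\le\dTV(\mu,\widetilde\mu)$. The triangle inequality completes the proof.
\end{proof}

Next, $T$ is large if $b$ is nearly the gradient of a function with a large range, provided that the chain can traverse that range.

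\begin{lemma}\label{lem:gradient}
Suppose that $|\Psi|\le R$ and
\begin{align}
\sum_ec_e(\nabla_e\Psi-b_e)^2&\le\eta^2,\label{eq:A}\\
\cE(u)+R^{-2}\|u-\Psi\|^2&\ge\zeta\qquad\text{for every }u.\label{eq:B}
\end{align}
Then $T\ge\zeta-\eta$ for $g=\Psi/R$ and $\lambda=R^{-2}$.
\end{lemma}

\begin{proof}
The function $u=R\phi$ satisfies $-Lu=\lambda(\Psi-u)$ and $\cE(u)\le1$. Hence
\[
T=\sum_ec_eb_e\nabla_eu\ge\cE(u,\Psi)-\eta=\cE(u)+\lambda\|\Psi-u\|^2-\eta\ge\zeta-\eta.\qedhere
\]
\end{proof}

The third lemma allows us to use a bounded number of strong couplings and weaken them afterward.

\begin{lemma}\label{lem:continue}
Let $\mu_s\propto\mu_0e^{sU}$, where $\mu_0$ is an Ising measure and $U$ is a sum of $\ell$ terms $\pm\sigma(u)\sigma(v)$. Fix $g$ and $\lambda$. Let $T(s)$ be given by \eqref{eq:T} for $\mu_s$, where $b$ is either independent of $s$ or equal to $\tanh A_o$ computed in $\mu_s$. If $|T(\Lambda)|\ge\kappa$ for some $\Lambda,\kappa>0$, then
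\[
\max_{0\le s\le\beta}|T(s)|\ge\kappa',
\]
where $\kappa'>0$ depends only on $\ell,\Lambda,\kappa$ and $\beta$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $\ell$ and $\Lambda$. Let $\mathcal D$ be the rectangle $|\operatorname{Re}s|<\Lambda+\beta+1$, $|\operatorname{Im}s|<1/(4\ell)$. On $\mathcal D$, the number $\mu_s(\sigma)=\mu_0(\sigma)e^{sU(\sigma)}/\mu_0(e^{sU})$ has argument in $[-\frac12,\frac12]$ and modulus between $c\mu_0(\sigma)$ and $C\mu_0(\sigma)$. The same then holds for $c_e(s)$ relative to $c_e(0)$. Also $|\operatorname{Im}A_o|\le1/4$, so $|\tanh A_o|\le1$.

The function $\phi_s$ is defined by the linear system
\[
\lambda\sum_\sigma\mu_s(\sigma)\bigl(\phi_s(\sigma)-g(\sigma)\bigr)u(\sigma)+\sum_ec_e(s)\nabla_e\phi_s\nabla_eu=0\qquad\text{for all }u.
\]
Taking $u=\overline{\phi_s}$ and then real parts gives
\[
\lambda\mu_0(|\phi_s|^2)+\sum_ec_e(0)|\nabla_e\phi_s|^2\le C\lambda\|g\|_\infty\,\mu_0(|\phi_s|^2)^{1/2}.
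\]
The case $g=0$ shows that the system is nonsingular, so $T$ is holomorphic on $\mathcal D$. The general case and Cauchy--Schwarz show that $|T|\le C$ there.

By Montel's theorem, the holomorphic functions $F$ on $\mathcal D$ with $|F|\le C$ and $|F(\Lambda)|\ge\kappa$ form a compact family. None of them vanishes identically on $[0,\beta]$. Thus $\max_{[0,\beta]}|F|$ has a positive minimum over the family.
\end{proof}

Section~\ref{sec:example} proves the following proposition by checking the hypotheses of Lemma~\ref{lem:gradient}.

\begin{proposition}\label{prop:construction}
Suppose that $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There are $\ell,\Lambda,\kappa>0$, depending only on $\Delta$ and $\beta$, with the following property. For every sufficiently large power of two $W$, there is a family $\mu_s$ as in Lemma~\ref{lem:continue}, on at most $C\log W(\log\log W)^C$ vertices, such that:
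\begin{enumerate}
\item $\mu_s\in\cI(\Delta,\beta)$ for $0\le s\le\beta$.
\item For some edge $\{o,o'\}$ and some $|g|\le1$, and with $\lambda=(2W)^{-2}$, we have $T(\Lambda)\ge\kappa$ both for $b=\tanh A_o$ and for $b=\sigma(o')\tanh\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\psi'=2\psi(1-\psi)$ and $\psi''=-4\psi(1-\psi)\tanh$. By Taylor's theorem and dominated convergence, rule \eqref{eq:noise} has the form in Lemma~\ref{lem:response} with
\[
\delta=-2\varepsilon,\qquad\widetilde b=\tanh A_o+o(1).
\]
Rule \eqref{eq:asym} has this form with $\delta=2\varepsilon/\tanh\beta$ and $\widetilde b=\sigma(o')\tanh\beta+o(1)$. The error terms tend to zero with $\varepsilon$, uniformly over $\cI(\Delta,\beta)$.

Let $\kappa'\le1$ be the constant that Lemma~\ref{lem:continue} provides for the parameters of Proposition~\ref{prop:construction}. It does not depend on $W$. Choose a power of two $W$ with $\kappa'/8<2W|\delta|\le\kappa'/4$, and then $s\in[0,\beta]$ with $|T(s)|\ge\kappa'$. For small $\varepsilon$, Lemma~\ref{lem:response} applies to $\mu=\mu_s$ and gives $\dTV(\widetilde\mu,\mu)\ge(\kappa')^2/64$. Since $W\asymp1/\varepsilon$, the number of vertices is as claimed.
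\end{proof}

\section{The Counter Model}\label{sec:example}

We first describe a system of \emph{logical} variables with strong constraints, and then realize it as an Ising model. The variables are divided into levels $j=1,\dots,j_*$, and level $j$ has a scale $B_j$. Level $j$ advances once every $2^{B_j-B_1}$ counts. Its intended moves cost energy $o(B_j)$, so they slow the count by only a bounded factor. Any move at level $j$ that loses the count costs energy at least $10B_j$.

The constants are chosen in the following order. The integer $B_1$ is large in terms of $\Delta$ and $\beta$. The coupling $\Lambda$ is large in terms of $B_1$. Finally $W$ is any sufficiently large power of two. Until $B_1$ is fixed at the end of Section~\ref{sec:bound}, the constants $c,C$ do not depend on $B_1$, $\Lambda$ or $W$. A quantity at level $j$ is \emph{polylogarithmic} if it is at most $C(\log B_j)^C$.

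\subsection{Notation}

\paragraph{Scales.}
Set
\[
n_j=8\Bigl\lfloor\frac{B_j}{(\log B_j)^{C_0+2}}\Bigr\rfloor,\qquad B_{j+1}=B_j+d_j,\qquad r_j=2^{d_j},\qquad W_j=2^{B_j-B_1}.
\]
Here $d_1=1$, and $d_j=n_j/4$ for $1<j<j_*$. We choose $j_*\ge2$ and $3\le d_{j_*}\le n_{j_*}/4+2$ so that $W_{j_*+1}=W$. The $B_j$ are distinct integers, $B_{j+1}\le2B_j$, and $n_j\le n_{j+1}\le2n_j$.

\paragraph{Codes.}
Level $j$ uses a binary linear code of length $n_j$. Its parity checks have bounded size, each bit lies in a bounded number of checks, and for an absolute constant $0<\alpha\le1/16$,
\begin{equation}\label{eq:code}
\text{a word at distance $d\le\alpha n_j$ from a codeword violates at least $d$ checks.}
\end{equation}
In particular, distinct codewords are more than $\alpha n_j$ apart. Fix an information set, that is, a set of coordinates on which restriction of codewords is bijective. We label some codewords as $\enc_j(a)$, for $a\in\Z/8r_j\Z$.

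For $j\ge2$ we use an expander code of rate at least $1/2$ \cite{SS}. Property \eqref{eq:code} is the unique-neighbor expansion of its graph. The information bits of $\enc_j(a)$ are the $d_j+3$ binary digits of $a$, padded with zeros.

For $j=1$ we use eight repetition blocks of length $n_1/8$. In each block the checks are equalities along a bounded-degree graph with edge expansion at least one. Let $\enc_1(0)$ be all $-1$, and obtain $\enc_1(a+1)$ from $\enc_1(a)$ by flipping block $1+(a\bmod8)$. This has period $16=8r_1$.

\paragraph{Registers.}
Level $j$ has a \emph{register} $w_j$ consisting of three words of length $n_j$, called slots. It is \emph{at rest at $a$} if all three slots equal $\enc_j(a)$. It advances from $a$ to $a+1$ by rewriting the slots in turn, flipping the bits that must change from left to right. Throughout this passage it lies in
\[
\cT_j(a)=\bigl\{w:\text{at least two slots of $w$ belong to }\{\enc_j(a),\enc_j(a+1)\}\bigr\}.
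\]

Let $\varrho_j=\lfloor\alpha n_j/4\rfloor$. A slot \emph{decodes to $a$} if it is within distance $\varrho_j$ of $\enc_j(a)$. The \emph{reading} $\hat a_j$ of the register is the least $a\in\{0,\dots,8r_j-1\}$ such that at least two slots decode to elements of $\{a,a+1\}$. It is $0$ if there is no such $a$.

\begin{lemma}\label{lem:read}
If $w_j$ is within distance $\varrho_j$ of $\cT_j(a)$, then $\hat a_j\in\{a-1,a,a+1\}$. If flipping one bit changes $\hat a_j$, then $w_j$ violates at least $\varrho_j$ parity checks both before and after the flip.
\end{lemma}

\begin{proof}
The first claim holds because any two pairs of slots share a slot. In the second, the decoding of some slot changes. Its distance from some codeword therefore moves between $\varrho_j$ and $\varrho_j+1$, and \eqref{eq:code} applies.
\end{proof}

\paragraph{The ring.}
As $w_1$ advances from $0$ to $8$, each of its $3n_1$ bits flips once. Number the bits in this order, which is repeated from $8$ to $16$. Put $\gamma=2\operatorname{artanh}(m_0\tanh\beta)$. Let $\ell_0\ge4$ be the least integer with
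\begin{equation}\label{eq:l0}
\tfrac12\gamma\ell_0(\varrho_1-1)\ge10B_1,
\end{equation}
and let $\ell=3n_1\ell_0$. Then $\ell_0$ is polylogarithmic and $\ell\le CB_1$. Level $1$ also contains \emph{ring spins} $y_1,\dots,y_\ell$. We set
\[
U=\sum_{i<\ell}y_iy_{i+1}-y_\ell y_1,\qquad o=y_3,\qquad o'=y_1.
\]

The maximum of $U$ is $\ell-2$. It is attained at $2\ell$ states, which we call \emph{regular}; all other states have $U\le\ell-6$. Starting from all $-1$ and flipping $y_1,\dots,y_\ell,y_1,\dots,y_\ell$ in turn runs through the regular states. We label them by $\theta\in\Z/2\ell\Z$ in this order. Two of them differ in one spin exactly when their labels are consecutive.

Divide the ring into $3n_1$ consecutive groups of $\ell_0$ spins. Each spin in group $i$, other than $o$ and $o'$, is \emph{tied} to bit $i$ of $w_1$.

\subsection{The Logical Energy}\label{sec:energy}

\paragraph{Guard constraints.}
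Let $\cP_j$ be the set of triples $(w_{j-1},w_j,w_{j+1})$ for which there are $a,a'$ such that
\begin{equation}\label{eq:P}
\begin{gathered}
w_j\in\cT_j(a),\qquad w_{j-1}\text{ is at rest at }r_{j-1}(a+1),\qquad w_{j+1}\text{ is at rest at }a',\\
a-r_ja'\in\{0,\dots,r_j-1\}\pmod{8r_j}.
\end{gathered}
\end{equation}
For $j=1$ we omit $w_{j-1}$. For $j=j_*$ we omit $w_{j+1}$ and require $a'=0$. These conditions describe a carry passing through level $j$. A circuit of size $O(n_j)$ recognizes $\cP_j$: it evaluates the parity checks, reads the information bits, and tries at most six values of $a$.

Level $j$ has three lists of constraints. The list $\cL_j^0$ contains the parity checks of the three slots of $w_j$. The lists $\cL_j^1$ and $\cL_j^2$ are two copies of the test for $\cP_j$ from Lemma~\ref{lem:test}, each with its own proof string. We pad the lists with trivial constraints to a common length $S_j\asymp B_j/(\log B_j)^2$, which also bounds the length of each proof string. A list \emph{fails} if at least $v_j=\varrho_j/(4C_0)$ of its constraints are violated.

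Choose $\lceil100B_j(S_j/v_j)^3\rceil$ triples from $\cL_j^0\times\cL_j^1\times\cL_j^2$, independently and uniformly. Given three subsets of the lists, each of size at least $v_j$, the Chernoff bound shows that their product contains at least $10B_j$ of the triples, except with probability $e^{-12B_j}$. There are at most $8^{S_j}$ choices of the subsets. The Chernoff bound also shows that, with probability close to one, each constraint lies in polylogarithmically many triples. Fix a choice with both properties.

Let $\Hg_j$ be the number of triples whose three members are all violated. Then
\begin{equation}\label{eq:guard}
\begin{aligned}
\Hg_j&=0&&\text{if one of the three lists is fully satisfied},\\
\Hg_j&\ge10B_j&&\text{if all three lists fail}.
\end{aligned}
\end{equation}

\paragraph{Rest constraints.}
Level $j$ also has $d_j$ \emph{digit} variables. Together, with level $1$ least significant, the digits are the binary expansion of an integer $0\le N<W$. We impose the following constraints at level $j$:
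\begin{enumerate}
\item Each slot of $w_j$ satisfies each parity check.
\item Each information bit of each slot agrees with that of $\enc_j(\lfloor N/W_j\rfloor)$.
\item Each bit of the two proof strings equals $-1$.
\end{enumerate}
A constraint of the second type involves at most four digits, all at level $j$ or $j+1$. Let $\Hr_j$ be $3\log B_j$ times the number of these constraints that are violated. There are at most $CS_j\le B_j$ of them, so
\begin{equation}\label{eq:restsmall}
\Hr_j\le CB_j/\log B_j.
\end{equation}

\paragraph{Total energy.}
Let $\Ht$ be $\gamma$ times the number of tied pairs that disagree. For a configuration $z$ of all the logical variables, define
\[
H(z)=\Lambda(\ell-2-U)+\beta(1-y_1y_3)+\Ht+\sum_j\bigl(\Hr_j+\Hg_j\bigr),\qquad\nu\propto e^{-H}.
\]
Every term is nonnegative. For $0\le N<W$, the \emph{rest state} $z^N$ has digits $N$, each register $w_j$ at rest at $\lfloor N/W_j\rfloor$, all proof bits equal to $-1$, and ring position $\theta=N\ell/8$. It satisfies $H(z^N)\le2\beta$.

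\begin{lemma}\label{lem:prob}
Suppose that $\Lambda\ge\ell$. Then $\nu(z)\ge ce^{-H(z)}/(B_1W)$ for all $z$, and
\begin{gather*}
\nu(\Hg_j\ge10B_j)\le CB_1e^{-10B_j},\qquad\nu(\Ht\ge10B_1)\le CB_1e^{-10B_1},\\
\nu(\text{the ring is not regular})\le C2^\ell e^{-4\Lambda}.
\end{gather*}
\end{lemma}

\begin{proof}
A word is determined by its information bits and its violated parity checks. The digits and the set of violated rest constraints therefore determine all registers and proof strings. Summing over the variables outside the ring gives
\[
\sum\exp\Bigl(-\sum_j\Hr_j\Bigr)\le W\prod_j(1+B_j^{-3})^{B_j}\le eW.
\]
The sum of $e^{-\Lambda(\ell-2-U)}$ is $2\ell$ over regular rings and at most $2^\ell e^{-4\Lambda}\le1$ over the others. Hence the normalizing constant is at most $CB_1W$, even if the guard and tie terms are dropped. The rest states show that it is at least $e^{-2\beta}W$. All four bounds follow.
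\end{proof}

The next lemma shows that counting is cheap.

\begin{lemma}\label{lem:path}
For $0\le N<W-1$ there is a path of single-variable changes from $z^N$ to $z^{N+1}$ along which the ring is regular. It has one stage for each $j$ such that $W_j$ divides $N+1$. Stage $j$ has at most $B_j^2$ steps and changes only variables of level $j$. During this stage, $H\le CB_j/\log B_j$.
\end{lemma}

\begin{proof}
We perform the stages in increasing order of $j$. At the start of stage $j$, the lower registers are at rest at their new values, and the others are at rest at their old values. Thus \eqref{eq:P} holds, with $a=\lfloor N/W_j\rfloor$, throughout the passage of $w_j$ from $a$ to $a+1$.

First write a valid proof for the current registers in one proof string. While this is done, $\cL_j^0$ is satisfied. Before each bit flip of the passage, keep the currently valid proof, and write in the other string a proof for the registers as they will be after the flip. Then flip the bit. If $j=1$, follow each such flip by advancing the ring through the corresponding group. When the passage is complete, $\cL_j^0$ is satisfied again. Erase both proofs and update the digits of level $j$. This takes at most $Cn_jS_j\le B_j^2$ steps.

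At all times one list at level $j$ is fully satisfied, and so is $\cL_i^0$ for each $i\ne j$. Hence all guard terms vanish. Only $\Hr_{j-1}$ and $\Hr_j$ can be nonzero among the rest terms, and $\Ht\le\gamma\ell_0$. The energy bound follows from \eqref{eq:restsmall}.
\end{proof}

\paragraph{The winding coordinate.}
We now extend the count $N$ to all configurations. Put $\hat a_{j_*+1}=0$. Let $D_j$ be the representative of $\hat a_j-r_j\hat a_{j+1}$ modulo $8r_j$ in $(-4r_j,4r_j]$.

If the ring is regular, let $D_0$ be the representative of $8\theta/\ell-\hat a_1$ modulo $16$ in $(-8,8]$. Define $\chi(0)=0$ and
\[
\chi(\theta+1)-\chi(\theta)=\mathbf 1\{\text{the step from $\theta$ to $\theta+1$ flips }o\}-1/\ell.
\]
Then $\chi$ has period $\ell$ and $|\chi|\le1$. If the ring is not regular, put $D_0=\chi=0$. Finally set
\[
\Theta=D_0+\sum_{j\ge1}W_jD_j,\qquad\Psi=(\Theta/8+\chi)\tanh\beta.
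\]
Since $|\Theta|\le8+8W$, we have $|\Psi|\le2W$.

Consider a change $z\to z'$ of one variable of level $j$. We call it \emph{good} if $\Hg_j(z)<10B_j$ and, in the case $j=1$, also $\Ht(z)<10B_1$ and the ring is regular in both $z$ and $z'$.

\begin{lemma}\label{lem:winding}
We have $\Theta(z^N)=N$. Any change of one variable of level $j$ changes $\Psi$ by at most $CW_{j+1}$. A good change of a variable other than $o$ leaves $\Psi$ unchanged. Across a good change of $o$,
\[
\Psi(o=+1)-\Psi(o=-1)=y_1\tanh\beta.
\]
\end{lemma}

\begin{proof}
At $z^N$, Lemma~\ref{lem:read} gives $\hat a_j\equiv a_j+\epsilon_j$, where $a_j=\lfloor N/W_j\rfloor$, $|\epsilon_j|\le1$ and $\epsilon_{j_*+1}=0$. Then $D_0=-\epsilon_1$ and
\[
D_j=(a_j+\epsilon_j)-r_j(a_{j+1}+\epsilon_{j+1}),
\]
because the right side lies in $[-r_j-1,2r_j]$. The sum defining $\Theta$ telescopes to $N$.

A change at level $j$ affects only $D_{j-1}$, $D_j$ and possibly $\chi$. This proves the second claim. Changes that affect neither a reading nor the ring leave $\Psi$ fixed.

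Suppose that a good change alters $\hat a_j$. By Lemma~\ref{lem:read}, the list $\cL_j^0$ fails at $z$. By \eqref{eq:guard}, one of the other two lists does not fail. Lemma~\ref{lem:test} then places the registers of $z$ within distance $\varrho_j/4$ of a triple satisfying \eqref{eq:P}. Both before and after the change, each of these registers is within its decoding radius of that triple. Therefore
\[
\hat a_{j-1}\equiv r_{j-1}(a+1)+\epsilon_-,\qquad\hat a_j\equiv a+\epsilon,\qquad\hat a_{j+1}\equiv a'+\epsilon_+,
\]
with $\epsilon_-,\epsilon,\epsilon_+\in\{-1,0,1\}$. Only $\epsilon$ changes. Let $d\in\{0,\dots,r_j-1\}$ be the residue in \eqref{eq:P}. Then
\[
D_j=d+\epsilon-r_j\epsilon_+,\qquad D_{j-1}=r_{j-1}(1-\epsilon)+\epsilon_-\quad(j\ge2),
\]
since these numbers lie in the prescribed intervals. For $j\ge2$ the sum $W_{j-1}D_{j-1}+W_jD_j$ does not depend on $\epsilon$, so $\Psi$ is unchanged.

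It remains to treat good changes at level $1$. Let $w^\theta$ be the register obtained from rest at $0$ by $\lfloor\theta/\ell_0\rfloor$ flips in the prescribed order. It lies in $\cT_1(\lfloor8\theta/\ell\rfloor)$. All but at most one of the ring groups are constant and agree with the corresponding bit of $w^\theta$. Each group has at least $\ell_0/2$ ties. By \eqref{eq:l0}, the bound $\Ht(z)<10B_1$ therefore places $w_1$ within distance $\varrho_1$ of $w^\theta$. Lemma~\ref{lem:read} gives $|D_0(z)|\le2$.

If the reading changes, then $\epsilon$ changes by some $k$ with $|k|\le2$. Thus $D_1$ changes by $k$ and $D_0$ by $-k$, and $\Psi$ is unchanged. If the ring moves between $\theta$ and $\theta+1$, then $\Theta$ is larger by $8/\ell$ at $\theta+1$. Hence $\Psi$ is larger there by $\tanh\beta$ when the step flips $o$, and is unchanged otherwise. Finally, a forward step that flips $o=y_3$ sets it equal to $y_1$.
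\end{proof}

\subsection{Realization as an Ising Model}

\begin{lemma}\label{lem:realize}
There are Ising measures $\mu_s\propto\mu_0e^{sU}$, whose vertices include the ring spins, such that $\mu_s\in\cI(\Delta,\beta)$ for $0\le s\le\beta$ and $A_o=s(y_2+y_4)+\beta y_1$. For $\mu=\mu_\Lambda$, there is a map $Z$ from spin configurations to logical configurations, and a probability measure $\mu^\circ$, with the following properties.
\begin{enumerate}
\item Level $j$ accounts for at most $CB_j(\log B_j)^C$ vertices. The map $Z$ copies the ring. The other logical variables are functions of disjoint sets of non-ring vertices of their own level.
\item The ratio $\mu/\mu^\circ$ lies in $[\frac12,2]$, and so does $\mu^\circ(Z=z)/\nu(z)$ for every $z$.
\item Let $\pi_z=\mu^\circ(\cdot\mid Z=z)$. Each logical variable $x$ has a vertex set $V_x$ of polylogarithmic size, containing no ring spin other than $x$, such that $\pi_z$ and $\pi_{z'}$ have the same marginal off $V_x$ whenever $z$ and $z'$ differ only at $x$.
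\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to pair interactions. Each rest constraint and each guard triple at level $j$ is a constraint on a bounded number of variables, with a penalty $a\in[1,3\log B_j]$. For each of its satisfying patterns, add an ancilla $\omega\in\{0,1\}$ with weight
\[
\bigl((e^a-1)B_j^{-10d}\bigr)^\omega,
\]
where $d$ is the number of variables that disagree with the pattern. The logarithm of this weight is quadratic, with coefficients $O(\log B_j)$. Summing over $\omega$ gives $e^a$ if $d=0$, and $1+O(B_j^{-7})$ otherwise. Level $j$ has at most $CB_j(\log B_j)^C$ ancillas, so the marginal law of the logical variables is within a factor $2$ of $\nu$. In this pairwise model, every variable outside the ring has polylogarithmic degree, couplings and field.

Now replace each such variable, logical or ancillary, by a gadget from Lemma~\ref{lem:gadget}, whose phase represents the variable. At level $j$ we use a polylogarithmic number $k_j\ge10\log B_j$ of terminals. Call a gadget \emph{idealized} if the law of its phase and terminals is replaced by the product expression in \eqref{eq:gadget}, while the conditional law of its other spins is kept.

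For idealized gadgets, summing out terminals has the following exact effects on the phases. An edge with coupling $J$ between terminals $i$ and $i'$ of two gadgets gives the coupling $\operatorname{artanh}(m_im_{i'}\tanh J)$. A field $h$ on terminal $i$ gives the field $\operatorname{artanh}(m_i\tanh h)$. An edge from a ring spin to terminal $i$ gives the coupling $\operatorname{artanh}(m_i\tanh J)$.

With $|J|,|h|\le\beta$, we can therefore reproduce a coupling or field of size $A$ exactly, using $O(1+A)$ terminals. A tie is a coupling of size $\gamma/2$ and needs one edge. We use each terminal at most once. The ring edges have couplings $\pm s$, and the edge $\{o,o'\}$ has coupling $\beta$. Ring spins have degree three and no field. This defines $\mu_s$ and $Z$, and proves the first property.

Let $\mu^\circ$ be the measure at $s=\Lambda$ with all gadgets idealized. The errors $e^{-k_j}$, summed over all gadgets, total at most $\sum_jB_j^{-8}$. This gives the second property.

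For the third, condition $\mu^\circ$ on $Z=z$. For each ancilla, form a group consisting of its phase, its terminals, and the terminals joined to them. Let each remaining terminal be a group by itself. These groups are independent, and the law of each depends only on the adjacent logical variables. Given all phases and terminals, the gadget interiors are independent. For $x$ outside the ring we may thus take $V_x$ to be the union of the gadgets within distance two of $x$ in the pairwise model. For a ring spin we take $x$ together with the gadget tied to it, if there is one.
\end{proof}

\subsection{Main Bound}\label{sec:bound}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
We check the hypotheses of Lemma~\ref{lem:gradient} for $\mu=\mu_\Lambda$, $R=2W$, and the function $\Psi\circ Z$, which we still call $\Psi$.

\emph{Step 1: Inequality \eqref{eq:A}.}
A flip changes at most one logical variable. If it changes none, then $\nabla_e\Psi=0=b_e$. At a good change of $o$, the ring couplings cancel and $A_o=\beta y_1$, so both choices of $b$ equal $y_1\tanh\beta$. By Lemma~\ref{lem:winding}, $\nabla_e\Psi=b_e$ at every good change.

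For the remaining flips, bound $c_e$ by the mass of an endpoint at which a condition for goodness fails. Lemmas~\ref{lem:prob}, \ref{lem:winding} and~\ref{lem:realize} give
\[
\sum_ec_e(\nabla_e\Psi-b_e)^2\le C\sum_jB_j^3W_{j+1}^2e^{-10B_j}+CB_1^2\,2^\ell e^{-4\Lambda}.
\]
The last term comes only from level $1$, and so does not depend on $W$. We have $W_{j+1}^2\le2^{4B_j}\le e^{3B_j}$. For large $B_1$, and then large $\Lambda$, Inequality \eqref{eq:A} therefore holds with $\eta=e^{-2B_1}$.

\emph{Step 2: a resistance bound.}
Fix a function $u$. We claim that for all $0\le N<N'<W$,
\begin{equation}\label{eq:resistance}
\bigl(\pi_{z^N}(u)-\pi_{z^{N'}}(u)\bigr)^2\le2^{B_1}W^2\,\cE(u).
\end{equation}
Concatenate the paths of Lemma~\ref{lem:path} from $z^N$ to $z^{N'}$ and erase loops. The resulting path has at most $B_j^2W/W_j$ steps at level $j$. By Lemmas~\ref{lem:prob}, \ref{lem:path} and~\ref{lem:realize}, each such step $z\to z'$ satisfies
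\begin{equation}\label{eq:mass}
\mu^\circ(Z=z)\ge e^{-B_j/10}/W.
\end{equation}

Suppose that the step changes the variable $x$. A \emph{fiber} is a set of configurations with prescribed spins off $V_x$. Let $O_x(\sigma)$ be the oscillation of $u$ on the fiber containing $\sigma$. By Lemma~\ref{lem:realize} and Jensen's inequality,
\[
\mu^\circ(Z=z)\bigl(\pi_z(u)-\pi_{z'}(u)\bigr)^2\le2\mu\bigl(O_x^2\,\mathbf 1\{Z=z\}\bigr).
\]

On any fiber $F$ that meets $\{Z=z\}$, all local fields in $V_x$ are bounded by $(\Delta+1)\beta$. This is true even when $x$ is a ring spin: the step joins two regular rings, so the two terms involving $\Lambda$ cancel. Every flip inside $F$ thus has $c_e\ge e^{-C|V_x|}\mu(F)$. Joining the minimum and maximum of $u$ on $F$ by at most $|V_x|$ flips, we obtain
\[
\mu(F)\,O_x^2\le e^{C|V_x|}\sum_{e\subset F}c_e(\nabla_eu)^2.
\]

The steps of the path start at distinct states. Summing first over the steps that change a given $x$, and then over $x$, gives
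\[
\sum_{\text{steps}}e^{-B_j/10}\mu^\circ(Z=z)\bigl(\pi_z(u)-\pi_{z'}(u)\bigr)^2\le\cE(u)\sum_jB_j^2e^{C(\log B_j)^C-B_j/10}\le\cE(u).
\]
On the left, $j$ is the level of the step. By Cauchy--Schwarz and \eqref{eq:mass}, the left side of \eqref{eq:resistance} is at most
\[
\cE(u)\sum_j\frac{B_j^2W}{W_j}\,We^{B_j/5}=2^{B_1}W^2\cE(u)\sum_jB_j^2e^{B_j/5}2^{-B_j}.
\]
The last sum is at most one for large $B_1$. This proves \eqref{eq:resistance}.

\emph{Step 3: Inequality \eqref{eq:B}.}
Put $f_N=\pi_{z^N}(u)-\Psi(z^N)$. Every rest state satisfies \eqref{eq:mass} with $j=1$, so Jensen's inequality gives
\[
\frac1W\sum_Nf_N^2\le2e^{B_1/10}\|u-\Psi\|^2.
\]
The states $z^N$ and $z^{N+W/2}$ have the same ring. By Lemma~\ref{lem:winding}, their values of $\Psi$ differ by $(W/16)\tanh\beta$. Applying \eqref{eq:resistance} and averaging over $0\le N<W/2$, we find
\[
\Bigl(\frac{W\tanh\beta}{16}\Bigr)^2\le3\cdot2^{B_1}W^2\cE(u)+12e^{B_1/10}\|u-\Psi\|^2.
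\]
Hence $\cE(u)+R^{-2}\|u-\Psi\|^2\ge c2^{-B_1}$. For large $B_1$, Inequality \eqref{eq:B} holds with $\zeta=e^{-B_1}$.

\emph{Step 4: conclusion.}
Fix $B_1$ and then $\Lambda$ so that the preceding estimates hold. Neither depends on $W$, and neither does $\ell$. Lemma~\ref{lem:gradient} gives $T(\Lambda)\ge\kappa$ with $\kappa=e^{-B_1}-e^{-2B_1}$.

For $1<j<j_*$, level $j$ has at most $Cd_j(\log B_j)^C$ vertices. Since $\sum_jd_j=\log_2W$ and $B_{j_*}\le B_1+\log_2W$, the total number of vertices is at most $C\log W(\log\log W)^C$.
\end{proof}

\subsection{Statistical consequences}

Rule \eqref{eq:noise} is the naive noisy sampler of \cite[Algorithm~3]{LSZ}, with only one field estimated. Take $\xi$ to be Gaussian or uniform on $\{-1,+1\}$. The augmented sampler of \cite[Algorithm~2]{LSZ} has as its spin marginal the Ising measure whose field at $o$ is shifted by
\[
\tfrac12\log\E e^{\sqrt\varepsilon\xi}-\tfrac12\log\E e^{-\sqrt\varepsilon\xi}=0.
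\]
Thus, on the models of Theorem~\ref{thm:main}, the augmented sampler is exact while the naive sampler has a constant bias. The two use the same estimator. If its variance is inversely proportional to the sample size, then above the threshold a guarantee of small bias for the naive sampler on all of $\cI(\Delta,\beta)$ requires sample size $\exp(n^{1-o(1)})$.

The Ising results of \cite{LSZ} assume that the sums of $\tanh J_{uv}$ around each vertex are at most some $q<1$. For signed couplings on general bounded-degree graphs, the corresponding condition on $\tanh|J_{uv}|$ cannot be relaxed to any $q>1$. Indeed, for large $\Delta$ we may choose $\beta$ with $1/(\Delta-1)<\tanh\beta\le q/\Delta$.

Rule \eqref{eq:asym} arises when each vertex stores or estimates its own copy of a coupling. Averaging the two copies restores compatibility. By Proposition~\ref{prop:upper}, this reduces the bias in our example from a constant to $O(\varepsilon)$.

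All these statements concern stationary distributions. By the chain rule for KL divergence, two samplers that differ by $\varepsilon$ at one vertex have path laws within $C\varepsilon\sqrt t$ in total variation over $t$ sweeps from a common start. The bias therefore needs order $\varepsilon^{-2}$ sweeps to develop. The proof of Lemma~\ref{lem:response} shows that in our models it does develop on this time scale.

\begin{thebibliography}{99}
\bibitem{Alquier} P.~Alquier, N.~Friel, R.~Everitt and A.~Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.} 26, 2016.
\bibitem{BS} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{Bennett} C.~H. Bennett. The thermodynamics of computation---a review. \emph{Internat. J. Theoret. Phys.} 21, 1982.
\bibitem{Blanca} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v{S}tefankovi\v{c} and E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. \emph{Electron. J. Probab.} 27, 2022.
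\bibitem{Cai} J.-Y. Cai, A.~Galanis, L.~A. Goldberg, H.~Guo, M.~Jerrum, D.~\v{S}tefankovi\v{c} and E.~Vigoda. \#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. \emph{J. Comput. System Sci.} 82, 2016.
\bibitem{CLV20} Z.~Chen, K.~Liu and E.~Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. \emph{FOCS}, 2020.
\bibitem{CLV21} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.
\bibitem{CDR} N.~Crawford and W.~De Roeck. Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-equilibrium perturbations. arXiv:1612.02620.
\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combin. Probab. Comput.} 25, 2016.
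\bibitem{Heckerman} D.~Heckerman, D.~M. Chickering, C.~Meek, R.~Rounthwaite and C.~Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{J. Mach. Learn. Res.} 1, 2000.
\bibitem{HO} S.~Hirahara and N.~Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. \emph{STOC}, 2024.
\bibitem{KM} Karthik C.~S. and P.~Manurangsi. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.
\bibitem{LSZ} N.~Lin, A.~Smith and Y.~Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
\bibitem{Mitrophanov} A.~Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42, 2005.
\bibitem{OC} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
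\bibitem{OH} J.~A. Owen and J.~M. Horowitz. Size limits the sensitivity of kinetic schemes. \emph{Nat. Commun.} 14, 2023.
\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{RRS} G.~O. Roberts, J.~S. Rosenthal and P.~O. Schwartz. Convergence properties of perturbed Markov chains. \emph{J. Appl. Probab.} 35, 1998.
\bibitem{RS} D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli} 24, 2018.
\bibitem{SS} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\end{thebibliography}

\appendix

\section{Exponentially Accurate Phase Gadgets}\label{app:gadget}

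We may decrease $\beta$ slightly and assume that $e^{2\beta}$ is rational. For $m\in(0,1)$ and $y=\pm1$, write $Q^y(\tau)=\prod_i\frac12(1+my\tau_i)$. We use the following result, which builds on the construction of Sly \cite{Sly}.

\begin{theorem}[\cite{GSV,Cai}]\label{thm:cited}
Suppose that $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is $m\in(0,1)$ with the following property. For all $t\ge1$ and $0<\epsilon<1$, there is a graph of maximum degree at most $\Delta$ and size polynomial in $t$ and $1/\epsilon$, with $t$ terminals of degree at most $\Delta-1$. Under the zero-field Ising measure with all couplings $\beta$, the law of the terminals is pointwise within a factor $e^{\pm\epsilon}$ of a mixture of $Q^+$ and $Q^-$.
\end{theorem}

This is the zero-field case of the property called ``nearly-independent phase-correlated spins'' in \cite{Cai}. It is stated there for antiferromagnets on bipartite graphs. Reversing the spins on one side gives the form above.

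\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Spin-flip symmetry allows us to take equal weights in the mixture. Reserve an odd number $t'$ of additional terminals and define the phase to be their majority. Under $Q^y$, this majority differs from $y$ with probability at most $e^{-m^2t'/2}$. On the other $t$ terminals, $Q^{-y}/Q^y\le\bigl(\frac{1+m}{1-m}\bigr)^t$. We take $t'$ to be a large multiple of $t$, up to parity. For any fixed $\epsilon>0$ this gives a \emph{basic gadget} of size polynomial in $t$. Its phase is an odd function, and its phase and terminals have joint law within $e^{\pm\epsilon}$ of $\frac12Q^y(\tau)$. Fix $\epsilon$ small in terms of $m$.

Take $M=kD$ basic gadgets, each with $2r+1$ terminals. Join copy $i$ to copy $i+1$ by $r$ disjoint edges of coupling $\beta$, using each terminal at most once and leaving a spare terminal in every copy. The terminals of the new gadget are the spare terminals of copies $D,2D,\dots,kD$. Write $Y_i$ for the phase of copy $i$, and set $Y=Y_1$.

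If the basic gadgets had exactly the law $\frac12Q^y$, the edges between copies $i$ and $i+1$ would contribute a factor proportional to $(1+m^2Y_iY_{i+1}\tanh\beta)^r$. Fix $Y_1$ and the spins of the $k$ new terminals. The total weight of the nonconstant phase sequences, relative to the constant one, is then at most
\[
2^Me^{2\epsilon M}\Bigl(\frac{1+m}{1-m}\Bigr)^k\Bigl(\frac{1-m^2\tanh\beta}{1+m^2\tanh\beta}\Bigr)^r.
\]
This is at most $e^{-M}$ when $r$ is a large multiple of $M$.

Now condition on all phases being $+1$. Let $X_i$ consist of the spare terminal of copy $i$ and the endpoints of the edges joining it to copy $i+1$. The law of $(X_i)$ is proportional to
\[
\prod_iP_i(X_i)\,F_i(X_{i-1},X_i),\qquad|\log F_i|\le\epsilon,
\]
where $X_0$ is empty and $P_i$ is a probability measure under which the spare terminal has mean $m$. Thus $(X_i)$ is a Markov chain. Summing out $X_{i+1},\dots,X_M$ gives a function of $X_i$ that varies by a factor of at most $e^{2\epsilon}$. The transition density of $X_i$ with respect to $P_i$ therefore lies in $[e^{-4\epsilon},e^{4\epsilon}]$.

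For small $\epsilon$, each spare terminal has mean at least $m_0=m/2$ and takes each value with probability at least $(1-m)/4$. Moreover, each transition contracts total variation by a factor $1-e^{-4\epsilon}\le e^{-1}$. Given the earlier new terminals, the law of the next one is hence within a factor $1+O(e^{-D})$ of its marginal. Let $m_1,\dots,m_k$ be the means of these marginals.

Spin-flip symmetry handles the case in which all phases are $-1$. Altogether, the left side of \eqref{eq:gadget} is $O(ke^{-D}+e^{-M})$. This is at most $e^{-k}$ when $D$ is a large multiple of $k$. The total size is polynomial in $k$.
\end{proof}

\section{Local Tests of Bounded Degree}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We start from the quasilinear assignment tester of Dinur \cite{Dinur}, which builds on \cite{BS}. It turns a circuit of size $S$ into at most $CS(\log S)^C$ constraints of bounded arity on the input and on auxiliary variables. These variables take values in a fixed alphabet, and we encode them in bits. Every accepted input extends to a satisfying assignment. If an input has relative distance $\rho$ from $\cP$, then every extension violates at least a fraction $c\rho$ of the constraints. Here the constants are absolute.

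By repeating the list, we may assume that it has at least $S$ constraints. The Hamming distance of the input from $\cP$ is then at most $C$ times the number of violated constraints.

To bound the number of occurrences, we use the expander replacement of \cite{PY}. Give each occurrence of a variable its own copy. Impose equality between the copies along a bounded-degree graph with edge expansion at least one. For an input bit, one copy is the bit itself and the others belong to the proof string. The size grows by a constant factor, and accepted inputs still extend to satisfying assignments.

Suppose that $k$ of the new constraints are violated. By expansion, at most $k$ copies in total disagree with the majority value of their variable. The majority values therefore violate at most $2k$ of the original constraints, and they differ from the given input in at most $k$ bits. That input is within distance $(2C+1)k$ of $\cP$.
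\end{proof}

\end{document}
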